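# Asymptotically Minimax Robust Hypothesis Testing with Geometrically Mixing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax robust hypothesis testing is studied when neither the marginal distributions of the observations nor their dependence is known. Under each hypothesis every marginal lies in a convex uncertainty class, and the strong mixing coefficient at lag $r$ is at most $e^{-cr}$. The classes are assumed to be dominated, to be separated in Hellinger distance, and to contain one pair with finite KL-divergences. It is proven that the minimax error probability for $n$ samples is $\exp(-(1+o(1))nC_\sigma)$, where $\sigma=(\log_2 n)/c$, uniformly for $c$ bounded away from zero. The exponent $C_\sigma$ is obtained from the error exponent curve of independent observations by applying $x\mapsto x/(1+\sigma x)$ to both coordinates and taking the convex hull. If $\sigma$ has a finite limit, the same rule gives the complete trade-off between the two error exponents. The formula equals the robust Chernoff exponent at $\sigma=0$ and has a phase transition, which is found explicitly for Gaussian marginals. Matching tests and least favorable processes are constructed. For fixed $c$, no permutation invariant test, including the robust likelihood ratio test, is asymptotically minimax.

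## I. Introduction

An optimum test is designed from the joint distribution of the data. This distribution is usually uncertain in two respects: the marginals are known only approximately, and the observations need not be independent. Minimax robust testing has mostly addressed the first difficulty, by letting the marginal under $\mathcal H_j$ range over an uncertainty class $\mathscr G_j$. For independent observations, Gül [1] designs asymptotically minimax robust likelihood ratio tests by solving

$$
C_0=-\log\ \min_{0<u<1}\ \sup_{(G_0,G_1)\in\mathscr G_0\times\mathscr G_1}D_u(G_0,G_1),\qquad D_u(G_0,G_1)=\int_\Omega g_1^u g_0^{1-u}\,d\mu. \tag{1}
$$

That paper closes by asking how the design should change if the observations are not mutually independent. The question is answered here for geometric strong mixing.

### A. Related work

Huber [3] showed that a clipped likelihood ratio test is minimax for contamination and total variation classes. Huber and Strassen [4] extended the existence of least favorable distributions (LFDs) to 2-alternating capacities. For other convex classes, [1] and its successors [2] optimize the error exponents of Chernoff and Hoeffding [5]. The use of affinities to separate convex sets is due to Le Cam and has been developed by convex optimization [6]. These results concern independent observations.

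Dependence has been treated mainly by constraining conditional distributions. If every conditional distribution given the past belongs to $\mathscr G_j$, the Stein and Chernoff exponents on a finite alphabet are those of the independent case [7]. Minimax sequential tests for uncertain Markov processes are studied in [8]. Mixing conditions were used by Moustakides and Thomas [9] for weak signals, with efficacy as the criterion.

The closest probabilistic results are the following. Bryc and Dembo [10] proved a large deviation principle for stationary sequences which mix somewhat faster than geometrically, with a rate function that depends on the process. Merlevède, Peligrad and Rio [11] proved Bernstein inequalities under geometric strong mixing. Their Corollary 12 bounds the probability of a fixed deviation of a bounded average by $\exp(-an/\log n)$ for some $a>0$. Median-of-means procedures under strong mixing are analyzed in [12]. These works do not determine the worst-case exponent or an optimum test.

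Two earlier ideas are used below. Discarding observations at dyadic scales is taken from [10], [11]. Defining an extremal distribution through its intersection probabilities is familiar from Shearer's work on the local lemma [13].

### B. Motivation

1. Error exponents describe exponentially rare events. They can be changed by dependence which is too weak to be noticed in typical data.
2. Bounds with unspecified constants cannot show which test is best, or how much of the exponent (1) survives. Matching upper and lower bounds are needed.

### C. Summary of the paper and its contributions

The classes are convex, dominated and separated, and they contain a pair with finite KL-divergences. The marginals may vary with time inside their class. The mixing rate $c=c_n$ is bounded away from zero, and $\sigma_n=(\log_2 n)/c_n$.

1. The minimax error probability satisfies $-\log R_n\sim nC_{\sigma_n}$, where
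$$
C_\sigma=\max_{0\le v\le1}\ \min_{(e_0,e_1)\in\mathscr E}\left[(1-v)\frac{e_0}{1+\sigma e_0}+v\frac{e_1}{1+\sigma e_1}\right]
$$
and $\mathscr E$ is the region above the error exponent curve of independent observations (Theorem IV.2). Independence corresponds to $\sigma=0$. For fixed $c$, the result is $-\log R_n\sim cn/(2\log_2 n)$.
2. If $\sigma_n\to\sigma<\infty$, all achievable pairs of error exponents are determined. They are approached by adding saturated block statistics obtained from the problems $\sup D_u$ for a grid of values of $u$ (Theorem IV.1).
3. The least favorable processes can be taken strictly stationary if $c$ is fixed, or if one pair maximizes $D_u$ for all $u$ (Corollary IV.3). The exponent $C_\sigma$ also arises as a limit for models which do not depend on $n$ (Corollary IV.4).
4. The exponent equals $C_0/(1+\sigma C_0)$ up to a finite critical value of $\sigma$, and is strictly smaller beyond it. For large $\sigma$, every permutation invariant test is suboptimal (Theorems V.1 and V.2).

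### D. Outline of the paper

The model is defined in Section II. Matching bounds for joint rare events are derived in Section III and applied to testing in Section IV. Section V compares the result with the design for independent observations. Section VI gives an example, and Section VII concludes.

### E. Notations

Upper case letters denote distributions and the corresponding lower case letters their densities. Logarithms are natural unless a base is shown. The $m$-fold product of $G$ is $G^m$, and $D_{\rm KL}(T,G)=\int\log(dT/dG)\,dT$. Total variation (TV) distance is the supremum over events. Inequalities between measures hold on every event. The length of an interval $I$ is $|I|$, and $[x]_0^K$ denotes $x$ clipped to $[0,K]$.

## II. Fundamentals and Problem Formulation

### A. Uncertainty model

Let $Y_k$ take values in a measurable space $\Omega$. The strong mixing coefficient $\alpha(r)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $k$, all events $A$ determined by $(Y_i)_{i\le k}$, and all events $A'$ determined by $(Y_i)_{i\ge k+r}$. The coefficient $\beta(r)\ge\alpha(r)$ is the supremum over $k$ of the TV distance between the joint law of these two parts and the product of their laws.

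Three elementary facts about this distance are used. It does not increase when the two parts are processed independently. It is subadditive over independent sequences. It is at most $3\epsilon$ if the joint law is within TV distance $\epsilon$ of a law under which the parts are independent.

Given $Y_1,\dots,Y_n$, the hypotheses are

$$
\mathcal H_j:\quad \text{the law of each }Y_k\text{ belongs to }\mathscr G_j,\qquad \alpha(r)\le e^{-cr}\ \text{ for all }r\ge1. \tag{2}
$$

Here $c=c_n\in(0,\infty]$ and $\inf_n c_n>0$. The value $c=\infty$ means independence. The following assumptions hold throughout.

- **(A1)** $\mathscr G_0$ and $\mathscr G_1$ are convex and dominated by a $\sigma$-finite measure $\mu$.
- **(A2)** $\sup_{\mathscr G_0\times\mathscr G_1}D_{1/2}<1$.
- **(A3)** For some $(F_0,F_1)\in\mathscr G_0\times\mathscr G_1$, both $D_{\rm KL}(F_0,F_1)$ and $D_{\rm KL}(F_1,F_0)$ are at most $K<\infty$.

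For a possibly randomized test $\delta$, let $P_F(\delta)$ and $P_M(\delta)$ be the suprema of its false alarm and miss probabilities over (2). For fixed priors $\pi_0,\pi_1>0$, put

$$
P_E(\delta)=\pi_0P_F(\delta)+\pi_1P_M(\delta),\qquad R_n=\inf_\delta P_E(\delta).
$$

**Definition II.1.** Tests $\delta_n$ are *asymptotically minimax* if $\log P_E(\delta_n)/\log R_n\to1$. A pair $(E_0,E_1)\in[0,\infty)^2$ is *achievable* if there are tests with $P_F\le e^{-nE_0+o(n)}$ and $P_M\le e^{-nE_1+o(n)}$.

### B. Quantities from the independent case

For $0<u<1$ let $\chi(u)=-\log\sup_{\mathscr G_0\times\mathscr G_1}D_u$, and let $\chi(0)=\chi(1)=0$. Then $C_0=\max\chi>0$. Define

$$
\mathscr E=\{(e_0,e_1)\in[0,\infty)^2:\ (1-u)e_0+ue_1\ge\chi(u)\text{ for all }u\}. \tag{3}
$$

The next two lemmas are versions of known facts [1], [5], [6]. They are proven in Appendix A.

**Lemma II.1.**

(a) *The function $\chi$ is concave and $K$-Lipschitz, and $0\le\chi(u)\le K\min(u,1-u)$. Hence $(0,K),(K,0)\in\mathscr E$, and clipping both coordinates at $K$ maps $\mathscr E$ into itself.*

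(b) *For $e\in\mathscr E$ and $\epsilon>0$ there are $G_j\in\mathscr G_j$ and a distribution $T$ with $D_{\rm KL}(T,G_j)\le e_j+\epsilon$ for $j=0,1$. Moreover, $\inf_{\mathscr E}[(1-u)e_0+ue_1]=\chi(u)$.*

(c) *Suppose $D_{\rm KL}(T,G_j)\le e_j<\infty$ for $j=0,1$, and let $\epsilon>0$. For all large $B$ there is a distribution $Q$ on $\Omega^B$ with $Q\le2T^B$ and $Q\le2e^{(1+\epsilon)Be_j}G_j^B$ for $j=0,1$.*

**Lemma II.2.** *For $0<u<1$ and $\epsilon>0$ there is a measurable function $\phi_u$ with finitely many values such that*

$$
\sup_{G\in\mathscr G_0}\mathbb E_G\,e^{u\phi_u}\le e^{-\chi(u)+\epsilon},\qquad \sup_{G\in\mathscr G_1}\mathbb E_G\,e^{-(1-u)\phi_u}\le e^{-\chi(u)+\epsilon}. \tag{4}
$$

The function $\phi_u$ plays the role of the robust log-likelihood ratio of [1], without requiring LFDs to exist.

### C. Minimax equations

For $\sigma,x\ge0$, let $h_\sigma(x)=x/(1+\sigma x)$. This function is increasing, concave and $1$-Lipschitz in $x$. It satisfies

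$$
h_s\circ h_\sigma=h_{s+\sigma},\qquad |h_s(x)-h_\sigma(x)|\le x^2|s-\sigma|. \tag{5}
$$

Define

$$
\chi_\sigma(v)=\min_{e\in\mathscr E}\big[(1-v)h_\sigma(e_0)+vh_\sigma(e_1)\big],\qquad C_\sigma=\max_{0\le v\le1}\chi_\sigma(v). \tag{6}
$$

The minimum may be restricted to the compact set $\mathscr E\cap[0,K]^2$. Thus $C_\sigma$ is continuous in $\sigma$. By Lemma II.1(b), it agrees with (1) at $\sigma=0$.

Let $\mathscr K_\sigma$ be the convex hull of $\{(h_\sigma(e_0),h_\sigma(e_1)):e\in\mathscr E\cap[0,K]^2\}$. The minimax theorem for bilinear functions gives

$$
\min_{y\in\mathscr K_\sigma}\max_{j}(y_j-E_j)=\max_{0\le v\le 1}\big[\chi_\sigma(v)-(1-v)E_0-vE_1\big]. \tag{7}
$$

The set $\mathscr E$ contains $(C_0,C_0)$, $(0,K)$ and $(K,0)$, and each of its points has a coordinate of at least $C_0$. Therefore

$$
\tfrac12h_\sigma(C_0)\le C_\sigma\le\min\{h_\sigma(C_0),\tfrac12h_\sigma(K)\},\qquad \lim_{\sigma\to\infty}\sigma C_\sigma=\tfrac12. \tag{8}
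$$

## III. Derivation of the Rate Functions

The function $h_\sigma$ has a simple interpretation. Suppose that an event costs $x$ per sample under independence. To bound its probability by $e^{-E}$, one needs $E/x$ samples. Under mixing, a further $E/c$ samples must be discarded at each of about $\log_2 n$ scales. This suggests $n=E/x+\sigma E$, that is, $E=nh_\sigma(x)$. The two propositions of this section show that this count is exact.

### A. Upper bound

The cost may vary irregularly in time, so the discarded samples are placed on a randomly shifted grid.

**Lemma III.1.** *Let $K<c<\infty$ and let $f:\mathbb R\to[0,K]$ be measurable. Let $U$ be a nondecreasing function on bounded intervals, including the empty interval, with values in $(-\infty,\infty]$. Suppose that*

$$
U(I)\ge\min\{U(I_1)+U(I_2),\ c\operatorname{dist}(I_1,I_2)\} \tag{9}
$$

*for all disjoint nonempty subintervals $I_1,I_2$ of $I$. Suppose also that, for some $\kappa,\nu\ge0$ and $\ell>0$,*

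$$
U(I)\ge\int_If-\kappa(1+\nu|I|)\qquad\text{whenever }|I|\le\ell. \tag{10}
$$

*Then, for every integer $J\ge1$ and whenever $|I|\le2^J\ell$,*

$$
U(I)\ge\int_I\Big(f-\frac{J+1}{c-K}f^2\Big)-\kappa\big(1+(\nu+1/\ell)|I|\big). \tag{11}
$$

*Proof.* Fix a nonempty $I$ and set $f=0$ outside $I$. Let $\omega$ be uniform on $[0,2^J\ell)$. For $0\le j\le J$, call the sets $\omega+2^j\ell[m,m+1)$, $m\in\mathbb Z$, the intervals of level $j$. Put

$$
\gamma_j(t)=\frac1c\int_{t-2^{j-1}\ell}^{t+2^{j-1}\ell}f,\qquad \gamma_*=\frac1c\int f.
$$

At the midpoint $t$ of every interval of level $j\ge1$, remove $[t,t+\gamma_j(t))$. At every endpoint $t$ of an interval of level $J$, remove $[t,t+\gamma_*)$. Let $\Gamma$ be the union of the removed sets.

For a union $D$ of consecutive intervals of level zero, let $N(D)$ count those which meet $I$. Let the hull $\langle D\rangle$ be the smallest interval containing $(D\cap I)\setminus\Gamma$. Define the additive function

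$$
w(D)=\int_{D\setminus\Gamma}f-\kappa\big(N(D)+\nu|D\cap I|\big).
$$

We show by induction on the level that $U(\langle D\rangle)\ge w(D)$ for every grid interval $D$ meeting $I$. Every removed set starts at a grid point of level zero. At level zero, $(D\cap I)\setminus\Gamma$ is therefore an interval, and (10) applies. At a higher level there are three cases.

- If both halves of $D$ have nonempty hulls, the distance between the hulls is at least $c^{-1}\int_Df\ge w(D)/c$. The claim follows from (9).
- If exactly one hull is empty, that half has $w\le0$, and the other half has the same hull as $D$.
- If both are empty, then $w(D)\le-\kappa\le U(\emptyset)$.

The interval $I$ lies in the union $D_*$ of two adjacent intervals of level $J$. The same argument with $\gamma_*$, and monotonicity of $U$, give $U(I)\ge w(D_*)$ for every $\omega$.

It remains to average over $\omega$. First, $\mathbb E N(D_*)=1+|I|/\ell$. Next, $\gamma_j$ is $(K/c)$-Lipschitz, so $t\le s<t+\gamma_j(t)$ implies $s-t\le\gamma_j(s)/(1-K/c)$. The midpoints of level $j$ form a uniformly shifted lattice of spacing $2^j\ell$. The probability that $s$ is removed at this level is thus at most

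$$
\frac{\gamma_j(s)}{2^j\ell(1-K/c)}=\frac{\bar f_j(s)}{c-K},
$$

where $\bar f_j$ is the centered moving average of $f$ over length $2^j\ell$. By the inequalities of Cauchy–Schwarz and Jensen, $\int f\bar f_j\le\int f^2$. Finally, the sets of length $\gamma_*$ remove an expected mass of at most $(\int f)^2/(c2^J\ell)\le c^{-1}\int f^2$. Hence

$$
\mathbb E\int_\Gamma f\le\frac{J+1}{c-K}\int f^2,
$$

which proves (11). ∎

**Proposition III.2.** *Let $\sigma_n\to\sigma<\infty$ and fix a block length $b$. Suppose that $\alpha(r)\le e^{-c_nr}$ for all $r$. For $i\le\lfloor n/b\rfloor$, let $A_i$ be an event determined by $Y_{(i-1)b+1},\dots,Y_{ib}$, with $P(A_i)\le e^{-bx_i}$ and $x_i\in[0,K]$. Then*

$$
P\Big(\bigcap_iA_i\Big)\le\exp\Big(-b\sum_ih_\sigma(x_i)+o(n)\Big), \tag{12}
$$

*uniformly over the processes, the events and the numbers $x_i$.*

*Proof.* We have $c\to\infty$. Replacing $c$ by $\min(c,\log^2n)$ does not change $\sigma$, so assume $c<\infty$. Identify block $i$ with $[(i-1)b,ib)$. Let $f=x_i$ on this block, and $f=0$ outside all blocks. Put

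$$
U(I)=-\log P(A_i\text{ occurs for every block }i\text{ contained in }I)-\log2.
$$

Observations in blocks contained in disjoint intervals $I_1,I_2$ are at lag at least $\operatorname{dist}(I_1,I_2)+1$. The mixing bound gives

$$
\tfrac12e^{-U(I)}\le\tfrac14e^{-U(I_1)-U(I_2)}+e^{-c}e^{-c\operatorname{dist}(I_1,I_2)}.
$$

This implies (9) once $c\ge\log4$.

Fix $\ell\ge1$ and $J\ge1$. If $|I|\le\ell$, repeated use of $\alpha(1)\le e^{-c}$ bounds the probability defining $U(I)$ by $\prod e^{-bx_i}+\ell e^{-c}$, the product being over the blocks in $I$. This product is at least $e^{-K\ell}$, so for large $n$ the bound is at most twice the product. At most two blocks meet $I$ without being contained in it. Thus (10) holds with $\kappa=2bK+2\log2$ and $\nu=0$.

Put $s=(J+1)/(c-(J+2)K)$, which is positive for large $n$. For $0\le x\le K$, direct multiplication gives

$$
x-\frac{J+1}{c-K}x^2\ge h_s(x).
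$$

Apply Lemma III.1 successively $m=\lceil(\log_2n)/J\rceil$ times, each time replacing $f$ by $h_s\circ f$ and multiplying the length by $2^J$. By (5),

$$
U([0,n))\ge b\sum_ih_{ms}(x_i)-\kappa(1+2n/\ell).
$$

Since $ms\to\sigma(1+1/J)$, the right side is at least

$$
b\sum_ih_\sigma(x_i)-n\big(K^2\sigma/J+2\kappa/\ell+o(1)\big).
$$

Both $J$ and $\ell$ can be taken arbitrarily large. ∎

### B. Least favorable dependence

The following construction allows any behavior of $\sigma_n$. Put

$$
\lambda_n=\frac n{1+\sigma_n},\qquad B=\lceil\log^3n\rceil,\qquad M=\lceil n/B\rceil.
$$

Since $\inf c_n>0$, we have $M\log n=O(n/\log^2n)=o(\lambda_n)$. Divide $\{1,\dots,MB\}$ into $M$ consecutive *cells* of length $B$.

**Proposition III.3.** *To each cell $i$ assign a distribution $G^{(i)}$ on $\Omega$, a distribution $Q_i$ on $\Omega^B$, and a number $x_i\ge0$ such that $Q_i\le e^{Bx_i}(G^{(i)})^B$. Suppose that the $x_i$ are constant on each of finitely many groups of consecutive cells, and that the $x_i$ and the number of groups are bounded uniformly in $n$.*

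*For large $n$ there is a process with marginal $G^{(i)}$ throughout cell $i$ and with $\beta(r)\le e^{-c_nr}$ for all $r$, whose law $P$ on the $MB$ coordinates satisfies*

$$
P\ge\exp\Big(-B\sum_ih_{\sigma_n}(x_i)-o(\lambda_n)\Big)\bigotimes_iQ_i. \tag{13}
$$

*If all $G^{(i)}$ coincide, the process can be taken strictly stationary on $\mathbb Z$.*

*Proof.* If $c>\log^2n$, independent observations suffice, because $x_i-h_{\sigma_n}(x_i)=o(1)$. Assume therefore that $c\le\log^2n$. Put $w_i=Bx_i$ and $W=\log^6n$.

**Step 1: A cost function.** For nonempty sets of cells with $S_1$ entirely to the left of $S_2$, let

$$
\operatorname{gap}(S_1,S_2)=B(\min S_2-\max S_1-1).
$$

For $z\in[0,\infty)^M$ write $|z|=\sum_i z_i$. Define *admissible* vectors recursively. Every vector with at most one nonzero entry is admissible. If $z'$ and $z''$ are nonzero and admissible, the support of $z'$ is to the left of that of $z''$, and

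$$
|z'|+|z''|\le W+c\operatorname{gap}(\operatorname{supp}z',\operatorname{supp}z''),
$$

then $z'+z''$ is admissible. By induction, decreasing entries preserves admissibility, and every $z$ with $|z|\le W$ is admissible. Define

$$
a(S)=\sup\{|z|:\ z\text{ is admissible and }z_i\le w_i\mathbf 1_S(i)\text{ for all }i\}.
$$

Then $a$ is nondecreasing, $a(\emptyset)=0$ and $a(\{i\})=w_i$. Moreover, for $S_1$ to the left of $S_2$,

$$
\min\Big\{\sum_{i\in S}w_i,\ W\Big\}\le a(S)\le\sum_{i\in S}w_i, \tag{14}
$$

$$
\min\{a(S_1)+a(S_2),\ W+c\operatorname{gap}(S_1,S_2)\}\le a(S_1\cup S_2)\le a(S_1)+a(S_2). \tag{15}
$$

The upper bounds follow by restricting an admissible vector. The lower bounds follow by scaling down $(w_i\mathbf 1_S(i))_i$, or a sum of admissible vectors for $S_1$ and $S_2$, until the mass constraint holds.

**Step 2: A random set of cells.** Let $\eta=1/(2M)$ and $q(S)=\eta^{|S|}e^{-a(S)}$. Define a random set $\xi$ by

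$$
\Pr(\xi=S)=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}q(S').
$$

Since $a$ is nondecreasing, the right side is at least $q(S)(2-(1+\eta)^M)>0$. By Möbius inversion these numbers sum to $q(\emptyset)=1$, and $\Pr(\xi\supseteq S)=q(S)$.

The same formula gives a comparison rule. If two random sets have inclusion probabilities which differ by at most $\eta^{|S|}e^{-t}$ for every $S$, their TV distance is at most

$$
\tfrac12\sum_S(2\eta)^{|S|}e^{-t}=\tfrac12(1+1/M)^Me^{-t}\le2e^{-t}. \tag{16}
$$

**Step 3: The observations.** Let $p_i=\eta e^{-w_i}$. By assumption, $(G^{(i)})^B=p_iQ_i+(1-p_i)Q_i^-$ for a distribution $Q_i^-$. Given $\xi$, draw the cells independently, using $Q_i$ if $i\in\xi$ and $Q_i^-$ otherwise. The marginals are as required, and

$$
P\ge\eta^Me^{-a(\{1,\dots,M\})}\bigotimes_iQ_i. \tag{17}
$$

If the events $\{i\in\xi\}$ were independent, all observations would be independent. By (14) and (16), $P$ is therefore within TV distance $2e^{-W}$ of the product of its marginals. In particular $\beta(r)\le6e^{-W}$.

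For $r\ge B$, no cell meets both $(-\infty,k]$ and $[k+r,\infty)$. Nonempty sets $S_1,S_2$ of cells meeting these two half-lines, respectively, have a gap of at least $r-2B$. By (15),

$$
|q(S_1\cup S_2)-q(S_1)q(S_2)|\le\eta^{|S_1|+|S_2|}e^{-W-c(r-2B)}.
$$

The left side vanishes if either set is empty. Apply (16) to the restrictions of $\xi$ to the two sides. Together with the bound for $r<B$, this gives

$$
\beta(r)\le6e^{-W+2cB}e^{-cr}\qquad\text{for all }r\ge1. \tag{18}
$$

Since $cB=O(\log^5n)$, the prefactor is smaller than every fixed negative power of $n$ for large $n$.

**Step 4: The total cost.** Consider a group of $m$ cells with $x_i=x$. Let $z$ be admissible and supported in this group, with $z_i\le Bx$ and $\zeta=|z|\ge n/\log^2n$. Put $W'=\log^7n$, which exceeds $Bx$ for large $n$.

Split $z$ recursively as in the definition of admissibility, stopping at pieces of mass at most $W'$. This produces a binary tree. Let its leaves have masses $\zeta_l$ and depths $d_l$. Kraft's inequality and the nonnegativity of relative entropy [14] give

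$$
\sum_{\text{internal nodes}}\text{mass}=\sum_l\zeta_ld_l\ge\sum_l\zeta_l\log_2\frac\zeta{\zeta_l}\ge\zeta\log_2\frac\zeta{W'}\ge(1-o(1))\zeta\log_2n.
$$

The gap at an internal node is at least $(1-W/W')/c$ times its mass. The gaps at different nodes are disjoint, and they are disjoint from the cells in the support of $z$. There are at least $\zeta/(Bx)$ such cells. Counting the coordinates in the group gives

$$
mB\ge\zeta/x+(1-o(1))\sigma_n\zeta.
$$

The value of $a$ on the group is consequently at most $(1+o(1))mBh_{\sigma_n}(x)+n/\log^2n$. Here $mBh_{\sigma_n}(x)=O(\lambda_n)$. Summing over the groups by (15), and using $M\log(2M)=o(\lambda_n)$ in (17), proves (13).

The stationary version is constructed in Appendix B. ∎

## IV. Least Favorable Distributions and Asymptotically Minimax Robust Tests

### A. The test

Fix $\sigma<\infty$ and $\epsilon>0$. Choose an integer $m\ge\max(2,2K/\epsilon)$, and take $\phi_u$ from Lemma II.2 for $u\in\mathcal U=\{1/m,\dots,(m-1)/m\}$. Choose a block length $b$ with $e^{\epsilon b}\ge\max(2m,K/\epsilon+1)$.

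Let $\bar\phi_{u,i}$ be the average of $\phi_u(Y_k)$ over block $i\le\lfloor n/b\rfloor$. The evidence of this block against $\mathcal H_0$ and against $\mathcal H_1$ is measured by

$$
\hat e_{0,i}=\Big[\max_{u\in\mathcal U}\{\chi(u)+u\bar\phi_{u,i}\}\Big]_0^K,\qquad
\hat e_{1,i}=\Big[\max_{u\in\mathcal U}\{\chi(u)-(1-u)\bar\phi_{u,i}\}\Big]_0^K.
$$

The test with threshold $t$ decides for $\mathcal H_1$ if and only if

$$
\Lambda_0-\Lambda_1\ge nt,\qquad\text{where}\quad \Lambda_j=b\sum_i\frac{\hat e_{j,i}}{1+\sigma\hat e_{j,i}}. \tag{19}
$$

### B. Trade-off between the error exponents

**Theorem IV.1.** *Assume (A1)–(A3) and $\sigma_n\to\sigma\in[0,\infty)$. A pair $(E_0,E_1)$ is achievable if and only if*

$$
(1-v)E_0+vE_1\le\chi_\sigma(v)\quad\text{for some }v\in[0,1]. \tag{20}
$$

*Under (20), the test (19) with $t=E_0-E_1$ has error exponents of at least $E_0-5\epsilon$ and $E_1-5\epsilon$. Moreover, $-n^{-1}\log R_n\to C_\sigma$.*

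*Proof.* **Achievability.** For every $u\in\mathcal U$,

$$
(1-u)\hat e_{0,i}+u\hat e_{1,i}\ge\chi(u).
$$

Before clipping this follows from the definitions. If a coordinate is clipped at $K$, it follows from Lemma II.1(a). Both sides are $K$-Lipschitz in $u$, so $(\hat e_{0,i}+\epsilon,\hat e_{1,i}+\epsilon)\in\mathscr E$. By (6) and (20), every sample satisfies

$$
\max_j(\Lambda_j-nE_j)\ge(1-v)(\Lambda_0-nE_0)+v(\Lambda_1-nE_1)\ge-\epsilon n-O(1).
$$

The test rejects $\mathcal H_j$ only if $j$ attains this maximum. It therefore suffices to show, uniformly under $\mathcal H_j$ and in $s$, that

$$
P(\Lambda_j\ge s)\le\exp(-s+4\epsilon n+o(n)). \tag{21}
$$

Let $2\epsilon<x\le K$. If the observations of block $i$ were independent, (4) and Markov's inequality would give

$$
P(\hat e_{j,i}\ge x)\le me^{-b(x-\epsilon)}\le\tfrac12e^{-b(x-2\epsilon)}.
$$

The vector $(\phi_u(Y_k))_{u\in\mathcal U}$ takes finitely many values. The probability of each string of $b$ such values differs from its probability under independence by at most $be^{-c}$. Since $c\to\infty$, the total difference is eventually below $\frac12e^{-bK}$. Thus, under $\mathcal H_j$,

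$$
P(\hat e_{j,i}\ge x)\le e^{-b(x-2\epsilon)_+}\qquad(0\le x\le K).
$$

Round each $\hat e_{j,i}$ down to a multiple $x_i$ of $\epsilon$. There are at most $(K/\epsilon+1)^{n/b}\le e^{\epsilon n}$ resulting vectors. Each vector which can occur when $\Lambda_j\ge s$ satisfies

$$
b\sum_ih_\sigma\big((x_i-2\epsilon)_+\big)\ge s-3\epsilon n.
$$

Apply Proposition III.2 to $A_i=\{\hat e_{j,i}\ge x_i\}$ and sum over these vectors. This proves (21). Letting $\epsilon$ decrease sufficiently slowly with $n$ shows that $(E_0,E_1)$ is achievable.

**Converse.** Let $y\in\mathscr K_\sigma$ and $\epsilon>0$. Write $y_j=\sum_l\theta_lh_\sigma(e_j^{(l)})$ as a finite convex combination with $e^{(l)}\in\mathscr E$. Divide the $M$ cells into consecutive groups of sizes $\theta_lM+O(1)$.

For group $l$, apply Lemma II.1(b) to $e^{(l)}$ and then Lemma II.1(c), both with a small tolerance. This gives $G_{j,l}\in\mathscr G_j$ and, for large $n$, a distribution $Q^{(l)}$ such that

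$$
Q^{(l)}\le e^{B(e_j^{(l)}+\epsilon/2)}G_{j,l}^B\qquad(j=0,1).
$$

Apply Proposition III.3 under each hypothesis with these same $Q^{(l)}$, and keep the first $n$ coordinates. For all large $n$, this yields laws $P_j$ satisfying $\mathcal H_j$ and one distribution $Q$ such that

$$
P_j\ge e^{-n(y_j+\epsilon)}Q\qquad(j=0,1). \tag{22}
$$

Under $Q$, one of the two decisions has probability at least $1/2$. Hence every test satisfies

$$
P_F\ge\tfrac12e^{-n(y_0+\epsilon)}\quad\text{or}\quad P_M\ge\tfrac12e^{-n(y_1+\epsilon)}.
$$

If (20) fails, (7) supplies a point $y$ with $y_0<E_0$ and $y_1<E_1$, so the pair is not achievable.

Finally, $(C_\sigma,C_\sigma)$ satisfies (20), and (7) with $E_0=E_1=0$ supplies a point $y$ with $\max_jy_j=C_\sigma$. This proves the limit for $R_n$. ∎

### C. Minimax error probability for all geometric rates

**Theorem IV.2.** *Assume (A1)–(A3). For every sequence $c_n\in(0,\infty]$ bounded away from zero,*

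$$
-\log R_n=(1+o(1))\,nC_{\sigma_n},\qquad \sigma_n=\frac{\log_2n}{c_n}.
$$

*In particular, if $c<\infty$ is fixed, then $-\log R_n\sim cn/(2\log_2n)$.*

*Proof.* It suffices to consider subsequences on which $\sigma_n$ converges in $[0,\infty]$. A finite limit is covered by Theorem IV.1, since $C_\sigma$ is continuous and positive. Suppose that $\sigma_n\to\infty$. By (8), the claim is $-\log R_n\sim n/(2\sigma_n)$.

Fix $s>0$ and keep every $d$-th observation, where $d=\lceil\sigma_n/s\rceil$. Then $d\to\infty$ and $d=O(\log n)$. The retained sample has size $n'=\lfloor n/d\rfloor$ and mixing rate $c'=cd$, and $(\log_2n')/c'\to s$. Theorem IV.1 gives

$$
-\log R_n\ge(1-o(1))\,sC_s\,n/\sigma_n.
$$

As $s\to\infty$, $sC_s\to1/2$.

For the converse, use the marginal $F_j$ from (A3) in all cells under $\mathcal H_j$. Apply Lemma II.1(c) with $T=F_0$ on the first half of the cells and $T=F_1$ on the second half. Under either hypothesis, $x_i=(\log2)/B$ on one half, and $x_i$ is bounded on the other. Since $h_{\sigma_n}(x)\le\min(x,1/\sigma_n)$, Proposition III.3 gives

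$$
P_j\ge\exp\big(-n/(2\sigma_n)-o(\lambda_n)\big)Q\qquad(j=0,1)
$$

for one distribution $Q$. This is the matching lower bound on $R_n$. ∎

**Remark IV.1.** For fixed $c$, the leading term does not depend on the uncertainty classes. The hardest samples look typical of $\mathcal H_0$ in one half and typical of $\mathcal H_1$ in the other.

### D. Stationary observations and finite memory

**Corollary IV.3.** *Restrict both hypotheses to strictly stationary processes with $\beta(r)\le e^{-cr}$. Theorem IV.2 remains valid if $\sigma_n\to\infty$. Theorems IV.1 and IV.2 both remain valid if one pair in $\mathscr G_0\times\mathscr G_1$ maximizes $D_u$ for all $u\in(0,1)$.*

*Proof.* The restriction cannot increase the errors. By Proposition III.3, the converses remain valid whenever all groups use the same pair of marginals. This is so in the proof for $\sigma_n\to\infty$. In the second case, the maximizing pair, viewed as two singleton classes, has the same $\chi$ and $\mathscr E$. Lemma II.1(b) can thus be applied to this pair in every group. ∎

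The second condition holds whenever LFDs exist in the sense of Huber and Strassen [4]. Dominated contamination, total variation and band classes are examples [1].

A nonzero finite limit of $\sigma_n$ requires $c$ to grow like $\log n$. The same exponents also describe models which are fixed as $n\to\infty$.

**Corollary IV.4.** *Let $R_n(c,L)$ be the minimax error probability when (2) is supplemented by $\alpha(r)=0$ for $r\ge L$. If $L\to\infty$ and $(\log_2L)/c\to\sigma<\infty$, then both*

$$
\liminf_{n\to\infty}-\tfrac1n\log R_n(c,L)\qquad\text{and}\qquad\limsup_{n\to\infty}-\tfrac1n\log R_n(c,L)
$$

*converge to $C_\sigma$.*

*Proof.* For the converse, take (22) at sample size $L$ with $\max_jy_j=C_\sigma$, and concatenate independent copies. At most one copy meets both sides of any cut, so the mixing bounds hold. The factors in (22) multiply.

For achievability, use (19) with $t=0$. In the proof of (21), apply Proposition III.2 separately to stretches of length $b\lceil L\log L\rceil$, separated by $b\lceil L/b\rceil$ observations. The stretches are independent. Omitting the blocks between them costs $O(n/\log L)$ in the exponent, and the remainder in (12), divided by the length of a stretch, vanishes as $L\to\infty$. Finally let $\epsilon\to0$. ∎

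## V. Comparison with the Design for Independent Observations

### A. Phase transition

Under independence, the hardest samples are homogeneous in time and correspond to the point $(C_0,C_0)\in\mathscr E$. This remains true only up to a critical amount of dependence.

**Theorem V.1.** *Assume (A1)–(A3). There is a number $\sigma_*\in[0,1/C_0)$ such that*

$$
C_\sigma=\frac{C_0}{1+\sigma C_0}\quad(\sigma\le\sigma_*),\qquad C_\sigma<\frac{C_0}{1+\sigma C_0}\quad(\sigma>\sigma_*).
$$

*If $\chi$ is twice differentiable at a maximizer $\hat u$, then $\sigma_*>0$.*

*Proof.* Take a convex combination attaining the minimum in (7) with $E_0=E_1=0$. Applying $h_s$ to its terms and using (5) and Jensen's inequality gives $C_{\sigma+s}\le h_s(C_\sigma)$. Hence the strict inequality $C_\sigma<h_\sigma(C_0)$ persists as $\sigma$ increases. By (8) and continuity, equality holds exactly on a closed interval starting at zero. Since $\sigma C_\sigma<1/2$, equality requires $\sigma C_0<1$.

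Under the differentiability assumption, $\chi(u)\ge C_0-A(u-\hat u)^2$ on $[0,1]$ for some $A$. Increase $A$ until $K/(2A)\le\min(\hat u,1-\hat u)$. For $e\in\mathscr E\cap[0,K]^2$, put $\Delta=e_0-e_1$. Inequality (3) at $u=\hat u+\Delta/(2A)$ gives

$$
(1-\hat u)e_0+\hat ue_1\ge C_0+\Delta^2/(4A).
$$

On $[0,K]$ we have $h_\sigma'\ge(1+\sigma K)^{-2}$ and $h_\sigma''\ge-2\sigma$. Therefore

$$
(1-\hat u)h_\sigma(e_0)+\hat uh_\sigma(e_1)\ge h_\sigma(C_0)+\frac{\Delta^2}4\Big(\frac1{A(1+\sigma K)^2}-\sigma\Big).
$$

For small $\sigma>0$ this implies $C_\sigma\ge\chi_\sigma(\hat u)\ge h_\sigma(C_0)$. ∎

### B. Permutation invariant tests

The robust likelihood ratio tests of [1], [3], [4] ignore the order of the observations. No test with this property remains optimum under sufficiently strong dependence.

**Theorem V.2.** *Assume (A1)–(A3), and let $d\in(0,1)$ be the TV distance between $F_0$ and $F_1$. If $\liminf\sigma_n>0$, all permutation invariant tests satisfy*

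$$
-\log P_E(\delta_n)\le\Big(\frac d{1+d}+o(1)\Big)\frac n{\sigma_n}.
$$

*They are therefore not asymptotically minimax if $C_0\liminf\sigma_n>2d/(1-d)$. This includes every fixed $c<\infty$.*

*Proof.* Write $F_j=(1-d)H+dF_j'$, where $H$ has density $\min(f_0,f_1)/(1-d)$. Since $F_j'\le F_j/d$, its KL-divergences from $F_0$ and from $F_1$ are finite. Let $Q_j'$ be given by Lemma II.1(c) for $T=F_j'$. Put $\tau=d/(1+d)$ and $m=B\lfloor\tau n/B\rfloor$.

Under $\mathcal H_0$, apply Proposition III.3 with marginal $F_0$. Use $Q_1'$ on the first $m/B$ cells, and $F_0^B$ with $x_i=0$ on the others. Then

$$
P_0\ge e^{-\tau n/\sigma_n-o(\lambda_n)}\,(Q_1')^{m/B}\otimes F_0^{n-m}.
$$

Expand each factor $F_0$ into its two components. Since $m-d(n-m)=O(B)$, the local limit theorem for the binomial distribution shows that exactly $m$ factors equal $F_0'$ with probability at least $1/n$, for large $n$. Also $(F_0')^m\ge2^{-m/B}(Q_0')^{m/B}$. On nonnegative permutation invariant functions, it follows that

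$$
P_0\ge e^{-\tau n/\sigma_n-o(\lambda_n)}\,(Q_1')^{m/B}\otimes(Q_0')^{m/B}\otimes H^{n-2m}.
$$

Exchanging the hypotheses gives the same bound for a law $P_1$. This proves the inequality.

By (8), $\sigma C_\sigma\ge\sigma C_0/(2+2\sigma C_0)$, which exceeds $\tau$ when $\sigma C_0>2d/(1-d)$. Theorem IV.2 completes the proof. ∎

## VI. Example

Let $\mathscr G_0=\{\mathcal N(-m,1)\}$ and $\mathscr G_1=\{\mathcal N(m,1)\}$ with $m>0$, so that only the dependence is uncertain. Then $C_0=m^2/2$, $\chi(u)=4C_0u(1-u)$, and

$$
\mathscr E=\{e:\sqrt{e_0}+\sqrt{e_1}\ge2\sqrt{C_0}\}.
$$

By symmetry and concavity, $v=1/2$ is optimal in (6). For $\sigma>0$, put $a=\sqrt{\sigma C_0}$ and parametrize the boundary by $\sigma e_0=(a+t)^2$ and $\sigma e_1=(a-t)^2$, with $|t|\le a$. With $z=1+a^2+t^2$,

$$
\sigma C_\sigma=1-\Big[\min_{1+a^2\le z\le1+2a^2}\Big(z-4a^2+\frac{4a^2(1+a^2)}z\Big)\Big]^{-1}.
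$$

The minimizer is $z=\max\{1+a^2,\,2a\sqrt{1+a^2}\}$. Hence $\sigma_*=1/(3C_0)$, and

$$
C_\sigma=\begin{cases}\dfrac{C_0}{1+\sigma C_0},&\sigma C_0\le\dfrac13,\\[3mm]
\dfrac1{4\sigma}\Big(3-\sqrt{1+\dfrac1{\sigma C_0}}\Big),&\sigma C_0\ge\dfrac13.\end{cases}
$$

By Corollary IV.3, the same formula holds for stationary observations. Table I lists values for $m=1$, which is the nominal pair $d_1$ of [1].

**Table I.** Minimax exponent and the exponent of homogeneous samples.

| $\sigma$ | $0$ | $2/3$ | $2$ | $10$ |
|---|---|---|---|---|
| $C_\sigma$ | 0.500 | 0.375 | 0.198 | 0.048 |
| $C_0/(1+\sigma C_0)$ | 0.500 | 0.375 | 0.250 | 0.083 |

## VII. Conclusions

For classes satisfying (A1)–(A3), unknown geometric dependence enters the leading term of the logarithmic minimax error through one number, $\sigma=(\log_2n)/c$. The $u$-divergence still carries all the necessary information about the classes. The optimum design, however, uses its values over a range of $u$, and limits the evidence which any short block can contribute. Three questions remain open.

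- What is the exponent for stationary observations when $\sigma_*<\sigma<\infty$ and the maximizers of $D_u$ depend on $u$?
- How fast does the relative error in Theorem IV.2 vanish, and how should the block length be chosen at a given sample size?
- What replaces $h_\sigma$ for other mixing rates and for random fields?

## Appendix A: Proofs of Lemmas II.1 and II.2

*Proof of Lemma II.1.* Let $\mathscr E'$ be the set of $e\in[0,\infty)^2$ for which there are $T$ and $G_j\in\mathscr G_j$ with $D_{\rm KL}(T,G_j)\le e_j$, $j=0,1$. This set is closed under increasing coordinates. It is convex by the joint convexity of $D_{\rm KL}$.

If $D_u(G_0,G_1)>0$, the distribution $T_u$ with density $g_1^ug_0^{1-u}/D_u$ has finite divergences from both $G_j$. Every $T$ with finite divergences satisfies

$$
(1-u)D_{\rm KL}(T,G_0)+uD_{\rm KL}(T,G_1)=D_{\rm KL}(T,T_u)-\log D_u(G_0,G_1).
$$

If $D_u=0$, there is no such $T$. Thus $\chi(u)=\inf_{\mathscr E'}[(1-u)e_0+ue_1]$ for $0<u<1$, and $\chi$ is concave. Taking $T=F_0$ and $T=F_1$ gives $0\le\chi(u)\le K\min(u,1-u)$. Together with concavity, this proves (a).

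Clearly $\mathscr E'\subseteq\mathscr E$. A point of $[0,\infty)^2$ outside the closure of $\mathscr E'$ is strictly separated from it by a direction $(1-u,u)$ with $u\in[0,1]$. Since $\mathscr E'$ has nonnegative coordinates, a small perturbation allows $0<u<1$. The point then violates (3). Hence $\mathscr E$ is the closure of $\mathscr E'$, which proves (b). This separation argument uses only (A1) and the finiteness of $\chi$.

For (c), condition $T^B$ on the event

$$
\sum_{k=1}^B\log\frac{dT}{dG_j}(y_k)\le(1+\epsilon)Be_j\qquad(j=0,1).
$$

If $e_j=0$, then $T=G_j$ and that condition holds almost surely. Otherwise its probability tends to one by the law of large numbers. The event eventually has probability at least $1/2$, and the conditional law has the stated properties. ∎

*Proof of Lemma II.2.* The following case of Sion's theorem [15] is used. If a real function is convex and lower semicontinuous on a compact convex set in its first argument, and affine and continuous on a convex set in its second, then the minimum and the supremum can be exchanged.

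Take $\mu$ to be a probability measure. The set $\{\phi:|\phi|\le L\}$ is convex and weakly compact in $L^2(\mu)$. The function

$$
\Psi(\phi;G_0,G_1)=(1-u)\,\mathbb E_{G_0}e^{u\phi}+u\,\mathbb E_{G_1}e^{-(1-u)\phi}
$$

is convex and norm continuous on this set, hence weakly lower semicontinuous. It is affine and $L^1$-continuous in $(g_0,g_1)$.

Choosing $\phi$ to be $\log(g_1/g_0)$ clipped to $[-L,L]$ gives $\Psi\le D_u+e^{-uL}+e^{-(1-u)L}$. For large $L$, Sion's theorem therefore yields one function $\phi$ with

$$
(1-u)a_0+ua_1\le e^{-\chi(u)+\epsilon/2},
$$

where $a_0,a_1$ are the two suprema in (4) for $\phi$. Adding $\log(a_1/a_0)$ to $\phi$ makes both suprema equal to $a_0^{1-u}a_1^u\le(1-u)a_0+ua_1$. Rounding to a grid of mesh $\epsilon/2$ gives $\phi_u$. ∎

## Appendix B: The Stationary Construction in Proposition III.3

Let all marginals equal $G$, let $c\le\log^2n$, and put $N=MB$. Extend the process of Step 3 to $\mathbb Z$ by independent $G$-distributed observations outside $\{1,\dots,N\}$. Let $X^{(s)}$, $s\in\mathbb Z$, be independent copies of this sequence. Copy $s$ offers the value $X^{(s)}_{k-s}$ at time $k$. Its dependence is confined to the window $[s+1,s+N]$.

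Independently, let $Z_k$ be i.i.d. with $\Pr(Z_k=0)=1-1/N$ and $\Pr(Z_k=l)=N^{-2}$ for $1\le l\le N$. If $k'$ is the largest index in $(k-B,k]$ with $Z_{k'}\ne0$, put $s(k)=k'-Z_{k'}$. If there is no such index, put $s(k)=k$. Define

$$
Y_k=X^{(s(k))}_{k-s(k)}.
$$

The construction commutes with shifts. Thus $Y$ is strictly stationary with marginal $G$.

Let $r\ge B$. The selections at times $k\le0$ and $k\ge r$ use disjoint sets of the variables $Z_k$. At most $N$ windows meet both half-lines. By (18) and subadditivity, for large $n$,

$$
\beta_Y(r)\le6Ne^{-W+2cB}e^{-cr}\le e^{-cr}.
$$

Now let $r<B$. Replace each of the at most $2N$ copies whose window meets $[0,B]$ by an i.i.d. sequence. By Step 3, this changes the law of $Y$ by at most $4Ne^{-W}$ in TV distance. After the replacement, $(Y_k)_{k\le0}$ and $(Y_k)_{k\ge B}$ are independent. Given all $Z_k$ and all values offered at those times, $Y_1,\dots,Y_{B-1}$ are i.i.d. with law $G$. Hence $(Y_k)_{k\le0}$ is then independent of $(Y_k)_{k\ge1}$. For the original process and large $n$, this gives

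$$
\beta_Y(r)\le12Ne^{-W}\le e^{-cB}\le e^{-cr}.
$$

Finally, consider the event that $Z_k=k$ at the first coordinate of every cell and $Z_k=0$ at all other coordinates in $\{1,\dots,N\}$. It is independent of the copies and has probability at least $\frac14N^{-2M}=e^{-o(\lambda_n)}$. On this event, $Y_k=X_k^{(0)}$ for $1\le k\le N$. Therefore (13) holds for $Y$. ∎
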